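\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{epigraph}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bra}[1]{\langle{#1}\rvert}
\newcommand{\ket}[1]{\lvert{#1}\rangle}
\newcommand{\ct}{^{\dagger}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\x}{\otimes}
\newcommand{\xp}[1]{^{\otimes #1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
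\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\size}{size}

\title{Deterministic exact transformations of a black-box unitary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown $d$-dimensional unitary $U$ can be conjugated, transposed or inverted without error by a circuit that calls it finitely many times.
Grinko and Ozols asked how many calls are needed for a general transformation $f(U)$.
We answer this question in every dimension, up to a factor that does not depend on $f$.
A transformation has a deterministic exact circuit if and only if it ignores the global phase of $U$ and has Kraus operators that are polynomials in the entries of $U$ and $\bar U$.
If $(k,k)$ is the least bidegree of such operators, the optimal number of calls lies between $k$ and $74kd^2$.
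The upper bound is optimal up to the constant for all $k$ and $d$, and uses no inverse or controlled calls.
The proof evaluates the polynomials on a program state supported on a set of highest weights with small boundary, and then reflects about this state using only forward calls.
As applications, we remove postselection from protocols with a fixed success probability, at a cost independent of that probability, and we construct exact block encodings of bounded polynomials on the unitary group.
\end{abstract}

\maketitle

\tableofcontents

\setlength{\epigraphwidth}{6cm}
\epigraph{One must always invert.}{\textit{attributed to Carl G.~J.~Jacobi}}

\section{Introduction}\label{sec:intro}

Subroutines are among the basic tools of programming: one builds a new operation from a given one without looking inside it.
In quantum computing the given operation is typically a unitary gate $U$.
Since unitaries form a continuum, no finite experiment identifies $U$, and one might expect that little can be done with it exactly beyond placing it between known gates.
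Several remarkable circuits show that much more is possible.
The purpose of this paper is to find all transformations that such circuits can perform, and what they cost.

\subsection{Transformations of a black-box unitary}

Let $f$ assign a quantum channel $f(U)$ to every $U \in \U(d)$.
We would like a single circuit with $n$ slots, also called a \emph{sequential superchannel} or \emph{quantum comb} \cite{CDP08}, that implements $f(U)$ whenever $U$ is placed in every slot.
The circuit must be \emph{deterministic} and \emph{exact}, so it can neither report failure nor make an error.
We write $Q(f)$ for the least such $n$.

Three transformations are now well understood.
Complex conjugation takes $d-1$ calls \cite{MSM19,QDS19}.
Inversion was achieved for qubits in \cite{YSM23} and for all $d$ in \cite{CML24}, and the optimal number of calls is $d^2+1$ when $d \geq 3$ \cite{GAS27a,CTZ27}.
For transposition, a four-call qubit protocol was found numerically in \cite{GO22}, and the optimum is now known to be $(1/4+o(1))\,d\ln d$ \cite{GAS27b,ZTW27}.
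All three tasks are unitary-equivariant, and their solutions rely on this symmetry.

Much less is known about other transformations.
Some, such as adding a control to $U$, are impossible for topological reasons \cite{GST24}.
Odake, Yoshida and Murao \cite{OYM25} bound $Q(f)$ from below in terms of the derivative of $f$, but their method does not produce circuits.
Tomography \cite{HKOT23} applies to any continuous $f$ that ignores the phase of $U$, but gives only an approximation.

Among their open problems, Grinko and Ozols \cite[Open problem~7]{GO22} ask for the number of calls that an exact deterministic implementation of $f(U)$ requires in a given dimension.
We consider this problem for arbitrary $f$, with no symmetry assumption, and split it into two questions:
\begin{enumerate}
  \item \textit{For which transformations is $Q(f)$ finite?}
  \item \textit{Which property of $f$ determines the size of $Q(f)$?}
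\end{enumerate}

\subsection{Polynomials and quantum circuits}

The amplitudes of a circuit with $n$ calls are polynomials of degree $n$ in the entries of $U$.
This observation underlies the polynomial method \cite{BBC01} and gives a necessary condition on $f$.
Our questions ask for a converse.

Such converses are known in several other models.
For Boolean inputs, sum-of-squares degree characterizes quantum query complexity in expectation \cite{KLW15}.
Quantum signal processing factors a unitary-valued polynomial in one phase into elementary steps \cite{Haa19,LLL24}, although the direct extension to several commuting phases meets obstructions \cite{RC22,NKK23}.
Recent work treats polynomials in several operators \cite{Low26,SWY26}.
Closest in spirit to our result is \cite{MQSP26}, which relates the exact query complexity of a polynomial in commuting Hermitian operators to the order of a real-algebraic certificate.
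These results on signal processing concern polynomials in the \emph{operators} supplied by the oracle.
We need polynomials in the \emph{entries} of $U$ and $\bar U$, of which $U\tp$ is a simple example.

Known tools do give a weak converse in our setting.
Any polynomial isometry is, up to a scalar $\alpha>0$, a block of a circuit that calls $U$ and $\bar U$.
One can invert this circuit using \cite{CML24} and apply oblivious amplitude amplification \cite{BHMT02,BCC14}, which takes about $1/\alpha$ rounds.
However, the general value of $1/\alpha$ obtained by expanding in an orthonormal basis of polynomials is the square root of the size of this basis.
In bidegree $(k,k)$ it grows as $d^{2k}$ for fixed $k$, and as $k^{(d^2-1)/2}$ for fixed $d$.
Our main contribution is a construction that needs only one round.

\subsection{Summary of the main result}

A polynomial has \emph{bidegree} $(p,q)$ if it is homogeneous of degree $p$ in the entries of $U$ and of degree $q$ in those of $\bar U$.
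Let $\deg f$ be the least $k$ such that $f(U)$ has Kraus operators of bidegree $(k,k)$, and set $\deg f = \infty$ if there is none.
Our main result is Theorem~\ref{thm:main}.

\begin{theorem*}[Informal]
Every transformation $f$ of a $d$-dimensional unitary satisfies
\begin{equation}
  \deg f \;\leq\; Q(f) \;\leq\; 74\,d^2 \deg f.
\end{equation}
The factor $74d^2$ cannot be replaced by anything smaller than $d^2-1$.
\end{theorem*}

Thus $Q(f) = \Theta(\deg f)$ in any given dimension, and the hardest transformations of degree at most $k$ take $\Theta(kd^2)$ calls.
The bounds do not depend on the input and output dimensions of the channel $f(U)$.
For comparison, $\Theta(kd^2)$ is also the cost of estimating $U$ to accuracy $\Theta(1/k)$ \cite{HKOT23}, which in general gives $f(U)$ only up to a constant error.

The criterion is especially simple when each $f(U)$ is a unitary channel.
In this case one only has to inspect its Choi matrix.
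If this matrix has least bidegree $(k,k)$ then $k \leq Q(f) \leq 74kd^2$, and if it is not a phase-invariant polynomial then no circuit exists (Corollary~\ref{cor:unitary}).

We count only calls to $U$ and allow arbitrary known gates between them.
We have not optimized the constant $74$, and for conjugation, transposition and inversion the specialized circuits above are better.

\subsection{Intuition}

Collect the Kraus operators of $f$ into an isometry $F(U)$.
Imagine a register with basis states $\ket{g}$, $g \in \U(d)$, that holds $\ket{U}$.
We could then apply $F(g)$ controlled on this register, as one does with a perfect quantum reference frame \cite{BRS07}.
Finitely many calls can prepare only a truncation of $\ket{U}$ to finitely many irreducible representations.
Such \emph{program states} are used for learning unitaries \cite{BCD10} and for retrieving $U$ itself exactly with some probability \cite{SBZ19}.

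Multiplication by a polynomial moves each highest weight only a short distance.
Hence the truncation causes no error at highest weights far enough from the cutoff.
If a measurement finds the register there, we have applied $F(U)$ exactly.
The probability of this outcome is a ratio of two dimensions, and Lemma~\ref{lem:folner} makes it at least $1/4$ with $O(kd^2)$ calls.

One round of amplitude amplification raises this probability to one, but it requires a reflection about the program state.
Undoing the preparation call by call would cost $O(kd^4)$.
We avoid this as follows.
The program state is prepared by a left translation of the register, and forward calls can also perform a right translation.
The right translation differs from the inverse of the left one by the conjugation $g \mapsto U^{-1}gU$.
Once translated back, the program state is a class function, so conjugation acts only on the polynomial that multiplies it.
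Correcting this takes $O(k)$ inversions and transpositions, however large the program state is (Lemma~\ref{lem:reflection}).

\subsection{Open problems}

The following questions remain.
\begin{enumerate}
  \item What is the best constant in Theorem~\ref{thm:main} as $d \to \infty$? Is $U \mapsto U^{-k}$ asymptotically the hardest transformation of degree at most $k$?
  \item How much of the factor $d^2$ is needed if $U^{-1}$, $U\tp$ and $\bar U$ are also available as black boxes?
  \item Which transformations of a black-box isometry can be implemented exactly? Our reflection uses the group structure of $\U(d)$.
  \item When can the gates between the calls be implemented efficiently?
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} defines the circuit model and the degree of a transformation.
Section~\ref{sec:review} collects known subroutines and the rules for combining them.
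Section~\ref{sec:program} introduces program states and contains our main technical lemmas.
We prove the main result in Section~\ref{sec:main} and give applications in Section~\ref{sec:applications}.
Appendix~\ref{apx:folner} proves Lemma~\ref{lem:folner}.

\section{Preliminaries}\label{sec:prelim}

Let $d \geq 2$ and $V \defeq \C^d$.
As in \cite{GO22}, $V^{p,q}$ is the space on which $U \in \U(d)$ acts by $U\xp{p} \x \bar U\xp{q}$.
Inner products are linear in the second argument, and the Haar measure is normalized.
All Hilbert spaces other than $L^2(\U(d))$ are finite-dimensional.

\subsection{Sequential superchannels}

A \emph{transformation} $f$ assigns to each $U \in \U(d)$ a quantum channel $f(U)\colon \End(A) \to \End(B)$, where $A$ and $B$ are fixed spaces.
We denote the Choi matrix of this channel by
$X_f(U) \defeq \sum_{i,j} \ket{i}\bra{j} \x f(U)(\ket{i}\bra{j})$.

\begin{definition}
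A \emph{circuit with $n$ calls} is a product
\begin{equation}\label{eq:circuit}
  W(U) = W_n (U \x I_{M_n}) W_{n-1} \dotsb W_1 (U \x I_{M_1}) W_0 \colon A \to B \x E,
\end{equation}
where $M_1,\dotsc,M_n$ are memory spaces and $W_0,\dotsc,W_n$ are isometries independent of $U$.
It \emph{implements} $f$ if $f(U)(\rho) = \Tr_E [W(U) \rho W(U)\ct]$ for all $U \in \U(d)$ and all $\rho$.
We let $Q(f)$ be the least number of calls in such a circuit, or $\infty$ if there is none.
\end{definition}

Intermediate measurements and classical control are covered by keeping their records in $E$ \cite{CDP08}.

\subsection{Degree of a transformation}

A function on $\U(d)$ has \emph{bidegree} $(p,q)$ if it is a linear combination of the entries of $U\xp{p} \x \bar U\xp{q}$.
A matrix-valued function has bidegree $(p,q)$ if all its entries do.
Since $\frac1d \sum_{i,j} U_{ij} \bar U_{ij} = 1$, a function of bidegree $(p,q)$ also has bidegree $(p+1,q+1)$.

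\begin{definition}
The \emph{degree} $\deg f$ is the least $k \geq 0$ for which there are finitely many matrix-valued functions $K_e$ of bidegree $(k,k)$ with
\begin{equation}\label{eq:kraus}
  f(U)(\rho) = \sum_e K_e(U)\, \rho\, K_e(U)\ct
\end{equation}
for all $U$ and $\rho$.
If there is no such $k$ then $\deg f \defeq \infty$.
\end{definition}

Equivalently, $X_f$ is a sum of Hermitian squares of vectors of bidegree $(k,k)$, so deciding whether $\deg f \leq k$ is a semidefinite feasibility problem.
The restriction to equal bidegrees is only a normalization, as the next statement shows.

\begin{proposition}\label{prop:degree}
Each of the following conditions implies $\deg f \leq k$.
\begin{enumerate}[(a)]
  \item Equation~\eqref{eq:kraus} holds with each $K_e$ of some bidegree $(p_e,q_e)$, where $p_e+q_e \leq k$.
  \item Equation~\eqref{eq:kraus} holds with polynomials $K_e$ of total degree at most $k$ in the entries of $U$ and $\bar U$, and $f(zU) = f(U)$ whenever $|z|=1$.
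  \item Each $f(U)$ is an isometric channel and $X_f$ has bidegree $(k,k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The squared moduli of the entries of $d^{-(p_e+q_e)/2}\, \bar U\xp{p_e} \x U\xp{q_e}$ sum to one.
Replace $K_e$ by its products with all these entries.
The channel is unchanged, and the new operators have bidegree $(p_e+q_e,p_e+q_e)$.

(b) Write $K_e = \sum_{c \in \Z} K_{e,c}$, where $K_{e,c}$ collects the monomials of bidegrees $(p,q)$ with $p-q=c$.
Each $K_{e,c}$ has a single bidegree $(p,q)$ with $p+q \leq k$, namely the largest one among its monomials.
Replacing $U$ by $zU$ in \eqref{eq:kraus} and averaging over $z$ shows that the $K_{e,c}$ are Kraus operators of $f$.
Now apply~(a).

(c) Let $f(U)(\rho) = F(U) \rho F(U)\ct$, with any choice of phase for each $F(U)$.
Since $\sum_{i,j} |F(U)_{ij}|^2 = \dim A$, the matrices $\overline{F(U)_{ij}}\, F(U)/\sqrt{\dim A}$ are Kraus operators of $f(U)$.
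Their entries are constant multiples of entries of $X_f(U)$.
\end{proof}

\subsection{Staircases}

We use standard facts about representations of $\U(d)$, see \cite{GW09}.
The irreducible representations $\phi_\lambda$ are labeled by \emph{staircases}, i.e., vectors $\lambda \in \Z^d$ with $\lambda_1 \geq \dotsb \geq \lambda_d$.
These encode the pairs of Young diagrams that appear in mixed Schur--Weyl duality.
We write $\size(\lambda) \defeq \sum_i \lambda_i$.
The dimension of $\phi_\lambda$ is
\begin{equation}\label{eq:weyl}
  m_\lambda = \prod_{i<j} \frac{x_i - x_j}{j-i},
  \qquad x_i \defeq \lambda_i + d - i.
\end{equation}
Adding a constant to all entries of $\lambda$ does not change the restriction of $\phi_\lambda$ to $\SU(d)$.
The conjugate representation $\bar\phi_\lambda$ has staircase $(-\lambda_d,\dotsc,-\lambda_1)$.

For a finite set $\Lambda$ of staircases, define its \emph{volume} and \emph{$k$-th neighborhood} by
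\begin{align}
  M(\Lambda) &\defeq \sum_{\lambda \in \Lambda} m_\lambda^2, \\
  \Lambda^{(k)} &\defeq \bigl\{ \mu : \size(\mu) = \size(\lambda) \text{ and } \|\mu - \lambda\|_1 \leq 2k \text{ for some } \lambda \in \Lambda \bigr\},
\end{align}
where $\mu$ ranges over staircases.
By the Pieri rule, tensoring with $V$ raises one entry of a staircase by one, and tensoring with its dual lowers one entry by one.
Hence, for $\lambda \in \Lambda$, all irreducible constituents of $\phi_\lambda \x V^{k,k}$ have labels in $\Lambda^{(k)}$.

\section{Review of exact subroutines}\label{sec:review}

\subsection{Realizations}

A global phase of $U$ does not affect the channel implemented by a circuit, so it suffices to consider $U \in \SU(d)$.
It is also convenient to let the known gates be contractions, i.e., operators of norm at most one.

\begin{definition}
A matrix-valued function $P(U)\colon A \to B$ has an \emph{$n$-call realization} if there are contractions $W_0,\dotsc,W_n$ such that
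\begin{equation}
  P(U) = W_n (U \x I) W_{n-1} \dotsb W_1 (U \x I) W_0, \qquad \forall U \in \SU(d).
\end{equation}
\end{definition}

Realizations can be multiplied and tensored, and the numbers of calls add up.
Two realizations with the \emph{same} number $n$ of calls also give an $n$-call realization of their direct sum, because $(V \x M) \oplus (V \x M') = V \x (M \oplus M')$.

\begin{lemma}\label{lem:dilation}
If $P$ has an $n$-call realization, there is a circuit with $n$ calls such that $(I_B \x \bra{0}) W(U) = P(U)$ for all $U \in \SU(d)$.
If $P(U)$ is an isometry then $W(U) = P(U) \x \ket{0}$.
\end{lemma}

\begin{proof}
Replace each $W_t$ by the isometry $v \mapsto W_t v \oplus \bigl(\ket{1} \x (I - W_t\ct W_t)^{1/2} v\bigr)$, where $\ket{1} \in V$ and the second term uses a new direct summand of the memory.
Extend all later gates by the identity on the new summand.
The output space is then $B \oplus B'$ for some $B'$, and the component in $B$ is $P(U)$.
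Embed this space in $B \x E$ so that $b \in B$ goes to $b \x \ket{0}$.
If $P(U)$ is an isometry, the component in $B'$ vanishes because $W(U)$ preserves norms.
\end{proof}

\subsection{Representations}

The next lemma extends the conjugation circuit of \cite{MSM19}.
Completing diagrams to a rectangle in this way is also used in \cite{CTZ27} to reset a memory.

\begin{lemma}\label{lem:reps}
Let $\phi$ be a direct sum of representations $\phi_\lambda$ whose staircases have size $s$ and entries in $\{0,\dotsc,N\}$.
Then $\phi$ has an $s$-call realization and $\bar\phi$ has a $(dN-s)$-call realization.
\end{lemma}

\begin{proof}
By Schur--Weyl duality, $\phi_\lambda(U) = \iota\ct U\xp{s} \iota$ for a fixed isometry $\iota$.
On $\SU(d)$, the representation $\bar\phi_\lambda$ is equivalent to the one labeled by $(N-\lambda_d,\dotsc,N-\lambda_1)$, which is a partition of $dN-s$.
In both cases, take the direct sum over $\lambda$.
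\end{proof}

In particular, $\bar U$ has a $(d-1)$-call realization.
Taking rectangular diagrams, we also see that the identity on any space has an $n$-call realization whenever $d$ divides $n$.

\subsection{Inverse and transpose}

We rely on the following algorithm of Chen, Mo, Liu, Zhang and Wang.

\begin{theorem}[Theorem~1 and Algorithm~1 in \cite{CML24}]\label{thm:qura}
Let $\tau \defeq \lceil \pi/(2\arcsin(1/d)) \rceil$.
There is a circuit with $\tau$ uses of $\bar U$ and $\tau-1$ uses of $U$ that, for every $U \in \SU(d)$, applies $U^{-1}$ to its input and returns its ancillas to a fixed state.
\end{theorem}

Each $\bar U$ costs $d-1$ calls, so $U^{-1}$ has a $(\tau d-1)$-call realization.
As noted in \cite{OYM25}, exchanging $U$ and $\bar U$ in this circuit gives $\bar U^{-1} = U\tp$, at a cost of $(\tau-1)d+1$ calls.
Thus $U^{-1} \x U\tp$ has a realization with
\begin{equation}\label{eq:nd}
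  n_d \defeq (2\tau-1)d \leq (\pi d+1)d \leq 4d^2
\end{equation}
calls. Note that $d$ divides $n_d$.

\begin{corollary}\label{cor:inverse}
Let $\phi$ be a unitary representation whose irreducible constituents all occur in $V^{j,j}$.
Then $U \mapsto \phi(U)^{-1}$ has a $j n_d$-call realization.
\end{corollary}

\begin{proof}
For large enough $r$, there is an isometric intertwiner $\iota$ from $\phi$ into $V^{j,j} \x \C^r$.
Then $\phi(U)^{-1} = \iota\ct \bigl( (U^{-1})\xp{j} \x (U\tp)\xp{j} \x I_r \bigr) \iota$.
\end{proof}

\section{Program states}\label{sec:program}

\subsection{Preparing and erasing a program state}

For a non-empty finite set $\Lambda$ of staircases, let $\cH_\Lambda \subset L^2(\U(d))$ be spanned by the functions $g \mapsto \overline{\phi_\lambda(g)_{ij}}$ with $\lambda \in \Lambda$.
Let $\Pi_\Lambda$ be the orthogonal projector onto this space.
The Pieri rule gives
\begin{equation}\label{eq:band}
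  P \cdot \cH_\Lambda \subseteq \cH_{\Lambda^{(k)}}
  \qquad \text{for every scalar function $P$ of bidegree $(k,k)$}.
\end{equation}

The group acts on $\cH_\Lambda$ by left translation, right translation and conjugation:
\begin{equation}
  (L_U \xi)(g) \defeq \xi(U^{-1} g), \qquad
  (R_U \xi)(g) \defeq \xi(gU), \qquad
  C_U \defeq L_U R_U = R_U L_U.
\end{equation}
On the span of the functions $\overline{\phi_\lambda(g)_{ij}}$, the operator $L_U$ acts on the index $i$ as $\phi_\lambda(U)$, and $R_U$ acts on the index $j$ as $\bar\phi_\lambda(U)$.
Lemma~\ref{lem:reps} therefore applies to both translations.

\begin{definition}
The \emph{program state} $\pi_\Lambda(U) \in \cH_\Lambda$ is the function
\begin{equation}
  \pi_\Lambda(U)(g) \defeq \frac{1}{\sqrt{M(\Lambda)}} \sum_{\lambda \in \Lambda} m_\lambda \Tr \phi_\lambda(g^{-1} U).
\end{equation}
\end{definition}

By Schur orthogonality, $\pi_\Lambda(U)$ is a unit vector and
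\begin{equation}\label{eq:reproducing}
  \langle \pi_\Lambda(U), \xi \rangle = \frac{\xi(U)}{\sqrt{M(\Lambda)}}, \qquad \forall \xi \in \cH_\Lambda.
\end{equation}
Since characters are class functions, one translation prepares this state and the other erases it:
\begin{equation}\label{eq:prepare}
  L_U\, \pi_\Lambda(I) = \pi_\Lambda(U), \qquad R_U\, \pi_\Lambda(U) = \pi_\Lambda(I).
\end{equation}
When several sets $\Lambda_j$ are in use, we abbreviate the corresponding objects to $\cH_j$, $\Pi_j$ and $\pi_j$.

\subsection{Evaluating a polynomial}

The following lemma extends probabilistic retrieval \cite{SBZ19} from $U$ itself to polynomials.

\begin{lemma}\label{lem:evaluate}
Let $\Lambda_1 \supseteq \Lambda_0^{(k)}$ and $\alpha \defeq \sqrt{M(\Lambda_0)/M(\Lambda_1)}$.
For every scalar function $P$ of bidegree $(k,k)$,
\begin{equation}
  \Pi_0 \bigl( P \cdot \pi_1(U) \bigr) = \alpha\, P(U)\, \pi_0(U).
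\end{equation}
\end{lemma}

\begin{proof}
Let $\xi \in \cH_0$.
The function $\bar P$ also has bidegree $(k,k)$, so $\bar P \xi \in \cH_1$ by \eqref{eq:band}.
Using \eqref{eq:reproducing} for both sets,
\[
  \langle \xi, P \cdot \pi_1(U) \rangle
  = \langle \bar P \xi, \pi_1(U) \rangle
  = \frac{P(U)\, \overline{\xi(U)}}{\sqrt{M(\Lambda_1)}}
  = \alpha\, P(U)\, \langle \xi, \pi_0(U) \rangle. \qedhere
\]
\end{proof}

\subsection{Sets of staircases with small boundary}

To make $\alpha$ large, we need a set whose neighborhood has comparable volume.
This is a F{\o}lner condition for the representations of $\U(d)$, cf.~\cite{HI98}.
Volume grows roughly as the $d^2$-th power of the radius, which suggests an $\ell^1$ ball of radius $O(kd^2)$.
However, such a ball contains staircases with entries of order $kd^2$, for which Lemma~\ref{lem:reps} would cost $O(kd^3)$ calls.
These staircases carry little volume, and we can discard them.

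\begin{lemma}\label{lem:folner}
For every $d \geq 2$ and $k \geq 1$, there is a non-empty finite set $\Lambda$ of staircases such that
\begin{enumerate}[(a)]
  \item $M(\Lambda^{(k)}) \leq 4 M(\Lambda)$,
  \item all staircases in $\Lambda^{(k)}$ have the same size and have entries in $\{0,\dotsc,33kd\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{apx:folner}.
\end{proof}

\subsection{Reflecting with forward calls}

Fix $u \in \C$ with $|u|=1$, and consider the generalized reflection
\begin{equation}\label{eq:D}
  D(U) \defeq I + (u-1) \ket{\pi_\Lambda(U)}\bra{\pi_\Lambda(U)} = L_U\, D(I)\, L_U^{-1}
\end{equation}
on $\cH_\Lambda$.
We only need to apply it to vectors of a special form.

\begin{definition}
A function $\xi \in \cH_\Lambda$ is \emph{$k$-centered at $U$} if $\xi(g) = P(g)\, c(g^{-1}U)$, where $P$ has bidegree $(k,k)$ and $c$ is a continuous class function.
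\end{definition}

\begin{lemma}\label{lem:reflection}
Suppose all staircases in $\Lambda$ have size $s$ and entries in $\{0,\dotsc,N\}$.
There is an operator $\tilde D(U)$ on $\cH_\Lambda$ with a $(dN + 2k n_d)$-call realization such that $\tilde D(U) \xi = D(U) \xi$ whenever $\xi$ is $k$-centered at $U$.
\end{lemma}

\begin{proof}
Decompose $\cH_\Lambda$ under the conjugation action $C$.
Let $\cK$ be the sum of the isotypic components whose irreducible representations occur in $V^{2k,2k}$, and let $\Pi_\cK$ project onto it.
This subspace does not depend on $U$.
Set
\begin{equation}
  \tilde D(U) \defeq L_U\, D(I)\, C_U^{-1}\, \Pi_\cK\, R_U.
\end{equation}
By Lemma~\ref{lem:reps}, the factors $L_U$ and $R_U$ take $s$ and $dN-s$ calls.
By Corollary~\ref{cor:inverse} applied to $\cK$, the factor $C_U^{-1} \Pi_\cK$ takes $2k n_d$ calls.
This gives the stated count.

Now let $\xi(g) = P(g)\, c(g^{-1}U)$ be $k$-centered at $U$. Then
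\begin{equation}\label{eq:translated}
  (R_U \xi)(g) = P(gU)\, c(U^{-1} g^{-1} U) = P(gU)\, c(g^{-1}).
\end{equation}
Consider the linear map from $\End(V^{k,k})$ to $L^2(\U(d))$ that sends $Z$ to the function
\[
  g \mapsto \Tr \bigl[ Z\, (g\xp{k} \x \bar g\xp{k}) \bigr]\, c(g^{-1}).
\]
Since $c$ is a class function, this map intertwines conjugation on $\End(V^{k,k}) \cong V^{2k,2k}$ with $C$.
Hence its image contains only irreducible representations that occur in $V^{2k,2k}$.
The function $g \mapsto P(gU)$ has bidegree $(k,k)$, so \eqref{eq:translated} lies in this image.
It also lies in $\cH_\Lambda$, and therefore in $\cK$.
It follows that
$C_U^{-1} \Pi_\cK R_U \xi = C_U^{-1} R_U \xi = L_U^{-1} \xi$,
and comparing with \eqref{eq:D} completes the proof.
\end{proof}

\section{From polynomials to circuits}\label{sec:main}

\subsection{Polynomial isometries}

We first treat isometries. Here the circuit also resets its memory.

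\begin{theorem}\label{thm:isometry}
Let $F(U)\colon A \to B$ have bidegree $(k,k)$ and satisfy $F(U)\ct F(U) = I_A$ for all $U \in \U(d)$.
Then there is a circuit with at most $74kd^2$ calls such that $W(U) = F(U) \x \ket{0}$ for all $U \in \SU(d)$.
\end{theorem}

\begin{proof}
If $k=0$ then $F$ is constant, so assume $k \geq 1$.
By Lemma~\ref{lem:dilation}, it suffices to find a realization of $F$.
Take $\Lambda$ from Lemma~\ref{lem:folner}, let $s$ be the common size of its staircases, and put
\[
  \Lambda_0 \defeq \Lambda, \qquad
  \Lambda_1 \defeq \Lambda_0^{(k)}, \qquad
  \Lambda_2 \defeq \Lambda_1^{(k)}, \qquad
  N \defeq 33kd.
\]
Then $\alpha \defeq \sqrt{M(\Lambda_0)/M(\Lambda_1)}$ lies in $[1/2,1]$, so we can choose $u \in \C$ with $|u|=1$ and $|u-1| = 1/\alpha$.
Since $(u-1)^2 = -u|u-1|^2$, this choice gives
\begin{equation}\label{eq:u}
  u + (u-1)^2 \alpha^2 = 0.
\end{equation}

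View $\cH_1 \x A$ as a space of $A$-valued functions, and define
\[
  J\colon \cH_1 \x A \to \cH_2 \x B, \qquad (J\xi)(g) \defeq F(g)\, \xi(g).
\]
This map is well defined by \eqref{eq:band} and does not depend on $U$.
It is an isometry because every $F(g)$ is one.
Again by \eqref{eq:band}, multiplication by $F(g)\ct$ maps $\cH_0 \x B$ into $\cH_1 \x A$, so it agrees with $J\ct$ on $\cH_0 \x B$.
Define two isometries from $A$ to $\cH_2 \x B$ by
\begin{equation}
  S(U) \defeq J \bigl( \ket{\pi_1(U)} \x I_A \bigr), \qquad
  T(U) \defeq \ket{\pi_0(U)} \x F(U).
\end{equation}
Below we omit the argument $U$ of $S$ and $T$, and write $\Pi_0$ for $\Pi_0 \x I_B$.
Applying Lemma~\ref{lem:evaluate} to each entry of $F$ gives
\begin{equation}\label{eq:overlap}
  \Pi_0 S = \alpha T, \qquad S\ct T = (\Pi_0 S)\ct T = \alpha I_A.
\end{equation}
The realization has three steps. They form one round of exact amplitude amplification \cite{BHMT02} followed by an erasure.

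\emph{Step 1: evaluation.}
Attach $\pi_1(I)$ to the input and apply $L_U$, which takes $s$ calls.
Then apply $J$ and the unitary $I + (u-1)\Pi_0$.
By \eqref{eq:prepare} and \eqref{eq:overlap}, this realizes
\begin{equation}
  Y \defeq S + (u-1)\alpha T.
\end{equation}

\emph{Step 2: reflection.}
Let $D$ and $\tilde D$ be the operators from \eqref{eq:D} and Lemma~\ref{lem:reflection} for the set $\Lambda_1$.
Apply
\begin{equation}\label{eq:G}
  G(U) \defeq J \bigl( \tilde D(U) \x I_A \bigr) J\ct + (I - JJ\ct).
\end{equation}
Up to a fixed unitary change of basis, this is the direct sum of $\tilde D(U) \x I_A$ and an identity.
Since $d$ divides $dN + 2kn_d$, both summands have realizations with exactly this many calls, and hence so does $G$.

For any $\psi \in A$, the vector $J\ct Y \psi$ is the function
\[
  g \mapsto \pi_1(U)(g)\, \psi + (u-1)\alpha\, \pi_0(U)(g)\, F(g)\ct F(U) \psi.
\]
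Each of its coordinates is a linear combination of $\pi_1(U)$ and the products $\bar F_{ij} \cdot \pi_0(U)$.
All of these belong to $\cH_1$ and are $k$-centered at $U$.
We can therefore replace $\tilde D$ by $D$ when \eqref{eq:G} acts on $Y$.
Using \eqref{eq:overlap} and \eqref{eq:u},
\begin{align}
  G(U)\, Y
  &= \bigl( I + (u-1) S S\ct \bigr) Y \nonumber \\
  &= S + (u-1)\alpha T + (u-1) \bigl( 1 + (u-1)\alpha^2 \bigr) S \nonumber \\
  &= \bigl( u + (u-1)^2\alpha^2 \bigr) S + (u-1)\alpha T
   = (u-1)\alpha T.
\end{align}
The scalar $(u-1)\alpha$ is a known phase, so we have realized $T$.

\emph{Step 3: erasure.}
Apply $\Pi_0$, then $R_U$, and then $\bra{\pi_0(I)}$ to the program register.
This takes $dN-s$ calls and, by \eqref{eq:prepare}, turns $T(U)$ into $F(U)$.

By \eqref{eq:nd}, the total number of calls is
\[
  s + (dN + 2kn_d) + (dN-s) = 2dN + 2kn_d \leq 66kd^2 + 8kd^2 = 74kd^2. \qedhere
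\]
\end{proof}

\subsection{A matching lower bound}

The next proposition is an instance of the bound of Odake, Yoshida and Murao \cite{OYM25}.
We include a short version of their argument.

\begin{proposition}[\cite{OYM25}]\label{prop:lower}
Implementing $\rho \mapsto U^{-k} \rho\, U^k$ takes at least $k(d^2-1)$ calls.
\end{proposition}

\begin{proof}
Suppose the circuit \eqref{eq:circuit} implements this channel.
Then $W(U) = U^{-k} \x \ket{\eta(U)}$ for a unit vector $\eta(U)$ that depends smoothly on $U$.
For Hermitian $H$, compute $-i\, W(I)\ct \frac{d}{d\theta} W(e^{i\theta H})$ at $\theta=0$ from both expressions for $W$.
With $Y_t \defeq W_{t-1} \dotsb W_0$, we obtain
\begin{equation}
  \Phi(H) \defeq \sum_{t=1}^n Y_t\ct (H \x I) Y_t = -kH + \ell(H) I
\end{equation}
for some linear functional $\ell$.
This identity extends to all matrices $H$ by linearity.
Taking $H=I$ gives $\ell(I) = n+k$.
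Since $\Phi$ is completely positive,
\[
  0 \leq \sum_{i,j} \bra{i} \Phi(\ket{i}\bra{j}) \ket{j} = -kd^2 + \ell(I) = n - k(d^2-1). \qedhere
\]
\end{proof}

\subsection{Main result}

We can now answer both questions from Section~\ref{sec:intro}.

\begin{theorem}\label{thm:main}
For every $d \geq 2$ and every transformation $f$,
\begin{equation}\label{eq:main}
  \deg f \leq Q(f) \leq 74\, d^2 \deg f.
\end{equation}
In particular, $Q(f)$ is finite if and only if $f(zU)=f(U)$ for all $U$ and $|z|=1$, and $f$ has finitely many Kraus operators that are polynomials in the entries of $U$ and $\bar U$.
For every $k \geq 1$, there is a transformation with $\deg f \leq k$ and $Q(f) \geq k(d^2-1)$.
\end{theorem}

\begin{proof}
The Kraus operators $(I \x \bra{e}) W(U)$ of a circuit with $n$ calls have bidegree $(n,0)$.
Proposition~\ref{prop:degree}(a) gives $\deg f \leq Q(f)$.

Conversely, suppose $\deg f = k$ is finite, and take $K_e$ of bidegree $(k,k)$ as in \eqref{eq:kraus}.
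Since $f(U)$ preserves trace, $F(U) \defeq \sum_e K_e(U) \x \ket{e}$ is an isometry.
Apply Theorem~\ref{thm:isometry} and discard the register holding $e$.
The resulting circuit implements $f(U)$ for all $U \in \SU(d)$.
Neither its channel nor $f(U)$ depends on the global phase of $U$, so they agree on all of $\U(d)$.

The criterion for finiteness follows from \eqref{eq:main} and Proposition~\ref{prop:degree}(b).
The last claim follows from Propositions~\ref{prop:lower} and~\ref{prop:degree}(a), since $U^{-k}$ has bidegree $(0,k)$.
\end{proof}

\begin{corollary}\label{cor:unitary}
Suppose every $f(U)$ is a unitary or isometric channel.
Let $k$ be the least integer such that $X_f$ has bidegree $(k,k)$, or $k = \infty$ if there is none.
Then $k \leq Q(f) \leq 74kd^2$.
\end{corollary}

\begin{proof}
The Choi matrix of a circuit with $n$ calls has bidegree $(n,n)$, which gives the lower bound.
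The upper bound follows from Proposition~\ref{prop:degree}(c) and Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[Powers of $U$]
The Choi matrices of $U^k$ and $U^{-k}$ have bidegree $(k,k)$.
They have no smaller one, since at $U = \operatorname{diag}(z,1,\dotsc,1)$ each contains the entry $z^k$.
The first transformation takes exactly $k$ calls, and the second takes at least $k(d^2-1)$.
Thus the lower bound in Corollary~\ref{cor:unitary} is attained, and the upper bound is attained up to a constant.
\end{example}

\section{Applications}\label{sec:applications}

We give three applications: block encodings of bounded polynomials, removal of postselection, and noisy transformations with a polynomial Choi matrix.

\subsection{Block encodings of bounded polynomials}

Quantum signal processing encodes a bounded polynomial on the unit circle as a block of a circuit, with a number of calls linear in the degree.
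The following is an analogue for $\U(d)$.

\begin{proposition}\label{prop:block}
Let $P$ be a matrix-valued function of bidegree $(k,k)$, $k \geq 1$, with $\|P(U)\| \leq 1$ for all $U \in \U(d)$.
For every integer $r \geq 1$, there is a circuit with $33rkd^2$ calls, made in two parallel rounds, such that
\begin{equation}
  (I \x \bra{0})\, W(U) = 2^{-1/r} P(U), \qquad \forall U \in \SU(d).
\end{equation}
\end{proposition}

\begin{proof}
Take $\Lambda$ from Lemma~\ref{lem:folner} with $rk$ in place of $k$.
The ratios $M(\Lambda^{(jk+k)})/M(\Lambda^{(jk)})$ for $j = 0,\dotsc,r-1$ have product at most $4$, so one of them is at most $4^{1/r}$.
For this $j$, let $\Lambda_0 \defeq \Lambda^{(jk)}$ and $\Lambda_1 \defeq \Lambda^{(jk+k)}$.
Then Lemma~\ref{lem:evaluate} applies with $\alpha \geq 2^{-1/r}$.
Multiplication by $P(g)$ is a contraction, which we denote by $J_P$.
Lemma~\ref{lem:evaluate} and \eqref{eq:prepare} give
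\[
  \bigl( \bra{\pi_0(I)} R_U \Pi_0 \x I \bigr)\, J_P\, \bigl( L_U \ket{\pi_1(I)} \x I \bigr) = \alpha P(U).
\]
By Lemma~\ref{lem:reps}, each translation is one round of parallel calls, and together they use $33rkd^2$ calls.
Multiply by $2^{-1/r}/\alpha \leq 1$ and apply Lemma~\ref{lem:dilation}.
\end{proof}

\subsection{Removing postselection}

Probabilistic protocols \cite{QDS19} are usually much easier to design than deterministic ones.
Amplifying a success probability $p$ normally takes about $1/\sqrt{p}$ rounds.
If $p$ does not depend on $U$, there is a bound in which $p$ does not appear.

\begin{corollary}\label{cor:post}
Consider a circuit with $k$ slots, each filled with a prescribed one of $U$, $\bar U$, $U\tp$ and $U^{-1}$.
Suppose that its success branch is the map $p f(U)$ for all $U$, where $p>0$ is a constant.
Then $Q(f) \leq 74kd^2$.
\end{corollary}

\begin{proof}
Divide the Kraus operators of the success branch by $\sqrt p$, and apply Proposition~\ref{prop:degree}(a) and Theorem~\ref{thm:main}.
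\end{proof}

The same argument applies to the semidefinite programs for superchannels in \cite[Section~7.4]{GO22}.
Drop their causality constraints, and ask only for a positive semidefinite matrix whose contraction with $k$ copies of the Choi matrix of $U$ is a channel for every $U$.
The spectral decomposition of any feasible matrix gives Kraus operators of bidegree $(k,0)$.
Hence its action on unitaries is reproduced exactly by a sequential circuit with at most $74kd^2$ calls.

The assumption that $p$ is constant cannot be omitted.

\begin{example}[Varying success probability]
Let $y \defeq |U_{11}|^2$ and $P(U) \defeq \operatorname{diag}(1+iy,\,1-iy)/\sqrt2$.
This contraction is proportional to a unitary, whose channel we call $f(U)$.
Proposition~\ref{prop:block} with $r=1$ implements $f(U)$ exactly with success probability $(1+y^2)/8$.
However, $X_f$ has the entry $(1+iy)/(1-iy)$.
Along the rotations by angle $\theta$ in the first two coordinates we have $y = \cos^2\theta$, so this entry has poles at complex values of $\theta$.
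It is therefore not a polynomial, and $Q(f) = \infty$.
\end{example}

\subsection{Transformations with a polynomial Choi matrix}

Corollary~\ref{cor:unitary} shows that a polynomial Choi matrix suffices when its rank is one.
The same is true when it has full rank.

\begin{proposition}
If $X_f$ has bidegree $(k,k)$ and $X_f(U)$ is positive definite for every $U$, then $Q(f) < \infty$.
\end{proposition}

\begin{proof}
We may assume $k \geq 1$.
For $r \geq 1$, take $\pi_0$, $\pi_1$ and $\alpha \geq 2^{-1/r}$ from the proof of Proposition~\ref{prop:block}.
For a scalar function $P$ of bidegree $(k,k)$, define
\[
  (\mathcal{T}_r P)(U) \defeq \langle \pi_0(U), P \cdot \pi_0(U) \rangle = \int_{\U(d)} |\pi_0(I)(h)|^2\, P(Uh)\, dh.
\]
The integral shows that $\mathcal{T}_r$ preserves the finite-dimensional space of such functions and commutes with complex conjugation.
Lemma~\ref{lem:evaluate} gives $\langle \pi_0(U), P \cdot \pi_1(U) \rangle = \alpha P(U)$, and the case $P=1$ gives $\|\pi_0(U) - \pi_1(U)\|^2 = 2-2\alpha$.
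Hence $|\mathcal{T}_r P - \alpha P| \leq \sqrt{2-2\alpha}\, \max|P|$, so $\mathcal{T}_r$ tends to the identity as $r \to \infty$.

By compactness of $\U(d)$, for large $r$ the Hermitian matrix $X' \defeq \mathcal{T}_r^{-1} X_f$, defined entrywise, is positive definite at every point.
Let $Z \succeq 0$ be the compression of multiplication by $X'$ to $\cH_0 \x A \x B$. Then
\[
  X_f(U) = \bigl( \bra{\pi_0(U)} \x I \bigr)\, Z\, \bigl( \ket{\pi_0(U)} \x I \bigr).
\]
The coordinates of $\pi_0(U)$ are polynomials in $U$, so the spectral decomposition of $Z$ gives polynomial Kraus operators for $f$.
Theorem~\ref{thm:main} now applies.
\end{proof}

Without an assumption on the rank, the statement fails even when the output is one classical bit.
This is why Theorem~\ref{thm:main} is formulated in terms of Kraus operators.

\begin{example}[A coin that cannot be tossed]
Define real functions of bidegree $(1,1)$ by $x + iy \defeq U_{12} \bar U_{11}$ and $z \defeq \operatorname{Im}(U_{11} \bar U_{22})$.
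The Motzkin form
\[
  m(x,y,z) \defeq x^4y^2 + x^2y^4 + z^6 - 3x^2y^2z^2
\]
is non-negative but is not a sum of squares of real polynomials \cite{Mot67}.
Fix $\varepsilon>0$ such that $\varepsilon m \leq 1$ on $\U(d)$, and let $f(U)$ output a bit that equals one with probability $\varepsilon m$.
Then $X_f$ has bidegree $(6,6)$.

The functions $x,y,z$ vanish at $U=I$ and have linearly independent differentials there, so they are part of a local coordinate system.
If $Q(f)$ were finite, $m$ would be a finite sum of squares of smooth real functions of $(x,y,z)$ near the origin.
The Taylor expansions of these functions would have no terms of degree below three, and their cubic terms would express $m$ as a sum of squares.
Hence $Q(f) = \infty$.
\end{example}

\begin{thebibliography}{MQSP26}

\bibitem[BBC+01]{BBC01}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf.
Quantum lower bounds by polynomials.
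\emph{J. ACM} 48 (2001), 778--797.

\bibitem[BCC+14]{BCC14}
D.~W.~Berry, A.~M.~Childs, R.~Cleve, R.~Kothari and R.~D.~Somma.
Exponential improvement in precision for simulating sparse Hamiltonians.
\emph{Proc. STOC} (2014), 283--292.

\bibitem[BCD+10]{BCD10}
A.~Bisio, G.~Chiribella, G.~M.~D'Ariano, S.~Facchini and P.~Perinotti.
Optimal quantum learning of a unitary transformation.
\emph{Phys. Rev. A} 81 (2010), 032324.

\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemp. Math.} 305 (2002), 53--74.

\bibitem[BRS07]{BRS07}
S.~D.~Bartlett, T.~Rudolph and R.~W.~Spekkens.
Reference frames, superselection rules, and quantum information.
\emph{Rev. Mod. Phys.} 79 (2007), 555--609.

\bibitem[CDP08]{CDP08}
G.~Chiribella, G.~M.~D'Ariano and P.~Perinotti.
Quantum circuit architecture.
\emph{Phys. Rev. Lett.} 101 (2008), 060401.

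\bibitem[CML+24]{CML24}
Y.-A.~Chen, Y.~Mo, Y.~Liu, L.~Zhang and X.~Wang.
Quantum advantage in reversing unknown unitary evolutions.
arXiv:2403.04704v1.

\bibitem[CTZ+27]{CTZ27}
R.~Chen, Z.~Tang, L.~Zhang, Y.~Cao and X.~Wang.
Exact cost of reversing an unknown unitary and resetting the memory.
arXiv:2612.44117.

\bibitem[GAS+27a]{GAS27a}
D.~Grinko, S.~Akibue, M.~Studzi\'nski, S.~Yoshida, M.~Murao and M.~Ozols.
Optimal sequential unitary inversion.
arXiv:2612.49065.

\bibitem[GAS+27b]{GAS27b}
D.~Grinko, S.~Akibue, M.~Studzi\'nski, S.~Yoshida, M.~Murao and M.~Ozols.
Asymptotically optimal sequential unitary transposition.
arXiv:2612.51182.

\bibitem[GO22]{GO22}
D.~Grinko and M.~Ozols.
Linear programming with unitary-equivariant constraints.
arXiv:2207.05713.

\bibitem[GST24]{GST24}
Z.~Gavorov\'a, M.~Seidel and Y.~Touati.
Topological obstructions to quantum computation with unitary oracles.
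\emph{Phys. Rev. A} 109 (2024), 032625.

\bibitem[GW09]{GW09}
R.~Goodman and N.~R.~Wallach.
\emph{Symmetry, Representations, and Invariants}.
Springer, 2009.

\bibitem[Haa19]{Haa19}
J.~Haah.
Product decomposition of periodic functions in quantum signal processing.
\emph{Quantum} 3 (2019), 190.

\bibitem[HI98]{HI98}
F.~Hiai and M.~Izumi.
Amenability and strong amenability for fusion algebras with applications to subfactor theory.
\emph{Internat. J. Math.} 9 (1998), 669--722.

\bibitem[HKOT23]{HKOT23}
J.~Haah, R.~Kothari, R.~O'Donnell and E.~Tang.
Query-optimal estimation of unitary channels in diamond distance.
\emph{Proc. FOCS} (2023), 363--390.

\bibitem[KLW15]{KLW15}
J.~Kaniewski, T.~Lee and R.~de~Wolf.
Query complexity in expectation.
\emph{Proc. ICALP} (2015), 761--772.

\bibitem[LLL24]{LLL24}
X.~Lu, Y.~Liu and H.~Lin.
Quantum signal processing and quantum singular value transformation on $U(N)$.
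arXiv:2408.01439.

\bibitem[Low26]{Low26}
G.~H.~Low.
Multivariate quantum signal processing.
arXiv:2610.01125.

\bibitem[Mot67]{Mot67}
T.~S.~Motzkin.
The arithmetic-geometric inequality.
In \emph{Inequalities}, Academic Press, 1967, 205--224.

\bibitem[MQSP26]{MQSP26}
\emph{Multivariate quantum signal processing on commuting Hermitian operators}.
arXiv:2612.38137.

\bibitem[MS85]{MS85}
H.~N.~Mhaskar and E.~B.~Saff.
Where does the sup norm of a weighted polynomial live?
\emph{Constr. Approx.} 1 (1985), 71--91.

\bibitem[MSM19]{MSM19}
J.~Miyazaki, A.~Soeda and M.~Murao.
Complex conjugation supermap of unitary quantum maps and its universal implementation protocol.
\emph{Phys. Rev. Res.} 1 (2019), 013007.

\bibitem[NKK+23]{NKK23}
B.~N\'emeth, B.~K\"ov\'er, B.~Kulcs\'ar, R.~B.~Mikl\'osi and A.~Gily\'en.
On variants of multivariate quantum signal processing and their characterizations.
arXiv:2312.09072.

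\bibitem[OYM25]{OYM25}
T.~Odake, S.~Yoshida and M.~Murao.
Analytical lower bound on query complexity for transformations of unknown unitary operations.
\emph{Phys. Rev. Lett.} 135 (2025), 230603.

\bibitem[QDS+19]{QDS19}
M.~T.~Quintino, Q.~Dong, A.~Shimbo, A.~Soeda and M.~Murao.
Probabilistic exact universal quantum circuits for transforming unitary operations.
\emph{Phys. Rev. A} 100 (2019), 062339.

\bibitem[RC22]{RC22}
Z.~M.~Rossi and I.~L.~Chuang.
Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle.
arXiv:2205.06261.

\bibitem[SBZ19]{SBZ19}
M.~Sedl\'ak, A.~Bisio and M.~Ziman.
Optimal probabilistic storage and retrieval of unitary channels.
\emph{Phys. Rev. Lett.} 122 (2019), 170502.

\bibitem[SWY+26]{SWY26}
Z.~Shen, Y.~Wu, X.~Yuan, X.-M.~Zhang and Y.~Zhang.
Quantum algorithms for multivariable polynomial transformations: from efficient synthesis to quantum channel transformations.
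arXiv:2610.08714.

\bibitem[YSM23]{YSM23}
S.~Yoshida, A.~Soeda and M.~Murao.
Reversing unknown qubit-unitary operation, deterministically and exactly.
\emph{Phys. Rev. Lett.} 131 (2023), 120602.

\bibitem[ZTW27]{ZTW27}
L.~Zhang, Z.~Tang and X.~Wang.
Optimal number of queries for deterministic and exact unitary transposition.
arXiv:2612.48792.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:folner}}\label{apx:folner}

Throughout this appendix, let
\begin{equation}
  z \defeq 3^{-1/(2k)}, \qquad h \defeq 8k, \qquad R \defeq 2dh = 16kd.
\end{equation}
We first show that a polynomial of degree less than $d$, weighted by $z^{|x|}$, has little mass outside $(-R,R)$.
This is a discrete restricted-range inequality in the spirit of \cite{MS85}.

\begin{lemma}\label{lem:tail}
Every univariate polynomial $P$ of degree less than $d$ satisfies
\begin{equation}
  \sum_{x \in \Z,\, |x| \geq R} |P(x)|^2 z^{|x|} \leq 4^{-d} \sum_{x \in \Z} |P(x)|^2 z^{|x|}.
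\end{equation}
\end{lemma}

\begin{proof}
Lagrange interpolation at the $d$ points $x - (d+j)h$, $j = 0,\dotsc,d-1$, gives
\[
  P(x) = \sum_{j=0}^{d-1} c_j\, P\bigl(x-(d+j)h\bigr),
  \qquad
  c_j \defeq \prod_{\substack{0 \leq i \leq d-1 \\ i \neq j}} \frac{d+i}{i-j}.
\]
The coefficients satisfy
\[
  |c_j| = \frac{d}{d+j} \binom{2d-1}{d} \binom{d-1}{j} \leq 4^d \binom{d-1}{j}.
\]
Put $y(x) \defeq |P(x)|\, z^{|x|/2}$.
For $x \geq R$ all interpolation points are positive.
Since $z^{h/2} = 1/9$, we get
\[
  y(x) \leq 4^d \sum_{j=0}^{d-1} \binom{d-1}{j}\, 9^{-(d+j)}\, y\bigl(x-(d+j)h\bigr).
\]
The coefficients on the right sum to $(4/9)^d (10/9)^{d-1} \leq (40/81)^d < 2^{-d}$.
The triangle inequality in $\ell^2$ now gives $\sum_{x \geq R} y(x)^2 \leq 4^{-d} \sum_{x>0} y(x)^2$.
Apply the same argument to $P(-x)$ and add the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:folner}]
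Identify a staircase $\lambda$ with the strictly decreasing vector $x = x(\lambda)$ from \eqref{eq:weyl}.
Call $\lambda$ \emph{narrow} if $|x_i| < R$ for all $i$.
Define the convergent sums
\[
  \Sigma \defeq \sum_{\lambda} m_\lambda^2\, z^{\|x(\lambda)\|_1},
  \qquad
  \Sigma' \defeq \sum_{\lambda \text{ narrow}} m_\lambda^2\, z^{\|x(\lambda)\|_1}.
\]

Consider the probability distribution on $\Z^d$ proportional to $\prod_{i<j} (x_i-x_j)^2 \prod_i z^{|x_i|}$.
When all coordinates but $x_i$ are fixed, the Vandermonde product is a polynomial in $x_i$ of degree less than $d$.
By Lemma~\ref{lem:tail} and the union bound, the probability that some $|x_i| \geq R$ is at most $d\, 4^{-d} \leq 1/8$.
The distribution is symmetric under permutations of the coordinates and vanishes when two of them coincide.
Restricting it to decreasing vectors and using \eqref{eq:weyl}, we conclude that
\begin{equation}\label{eq:narrow}
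  \Sigma' \geq \tfrac78\, \Sigma.
\end{equation}

For $t,s \in \Z$, let $\Lambda_{t,s}$ be the finite set of narrow staircases of size $s$ with $\|x(\lambda)\|_1 \leq t$.
Summing a geometric series in $t$ gives
\begin{equation}\label{eq:inner}
  \sum_{t,s} z^t M(\Lambda_{t,s}) = \frac{\Sigma'}{1-z}.
\end{equation}
Every $\mu \in \Lambda_{t,s}^{(k)}$ has size $s$ and satisfies $\|x(\mu)\|_1 \leq t+2k$. Therefore
\begin{equation}\label{eq:outer}
  \sum_{t,s} z^t M\bigl(\Lambda_{t,s}^{(k)}\bigr)
  \leq \sum_\mu m_\mu^2 \sum_{t \geq \|x(\mu)\|_1 - 2k} z^t
  = \frac{z^{-2k}\, \Sigma}{1-z}
  = \frac{3\Sigma}{1-z}.
\end{equation}
By \eqref{eq:narrow}, the sum \eqref{eq:outer} is at most $24/7 < 4$ times the sum \eqref{eq:inner}.
Hence some non-empty $\Lambda = \Lambda_{t,s}$ satisfies $M(\Lambda^{(k)}) \leq 4M(\Lambda)$.

It remains to bound the entries.
A narrow staircase satisfies $-R < x_d = \lambda_d \leq \lambda_1 \leq x_1 < R$.
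Two staircases of equal size at $\ell^1$ distance at most $2k$ differ by at most $k$ in each entry.
Thus all staircases in $\Lambda^{(k)}$ have entries between $-R-k$ and $R+k$.
Add $R+k$ to every entry of every staircase.
This preserves volumes and commutes with taking neighborhoods.
Afterwards all entries lie between $0$ and $32kd+2k \leq 33kd$, and all sizes are still equal.
\end{proof}

\end{document}
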